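# A Sharp Threshold at √2 for Instance-Optimal Early Stopping in Gaussian Process Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** No-regret Gaussian process optimization algorithms are designed for a budget of $T$ evaluations, but on many functions they could stop much sooner and commit to one point. Ada-BKB includes such an early stopping condition, with no guarantee on when it is met. We ask whether one algorithm can stop, on every function in the unit ball of a reproducing kernel Hilbert space, almost as soon as any competitor with comparable regret. A competitor may be tailored to the function, but must meet its regret bound on the ball of radius $b\ge1$. We prove that the answer changes exactly at $b=\sqrt2$. For $1\le b<\sqrt2$, the worst-case loss is the information gain $\gamma_T$, up to logarithms. At $b=\sqrt2$ the loss is still polynomial in $T$. For every $b>\sqrt2$ and every Hölder kernel, a new algorithm loses only a factor $O(\log^4T)$. We also show that no stopping rule brings Ada-BKB close to this benchmark: for the Gaussian kernel and a nondegenerate interior maximum, it needs $\tilde\Omega(T)$ evaluations where $\tilde O(\sqrt T)$ suffice.

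## 1 INTRODUCTION

Optimizing a function from noisy and expensive evaluations is a basic task in experimental design and model selection. When the function lies in a reproducing kernel Hilbert space (RKHS), GP-UCB (Srinivas et al., 2010) and its descendants come with bounds on the cumulative regret. Ada-BKB (Rando et al., 2022) combines adaptive discretization (Shekhar and Javidi, 2018) with sketching (Calandriello et al., 2019). It also prunes cells, and stops when a single cell of maximal depth is left. Its authors report that this condition is often met in practice, but they do not analyze it. The condition depends on a bound on the norm of the function, whose choice they examine only empirically. In this paper we study how much early stopping can save, and find that the norm bound decides the answer.

Three lines of work are relevant. The first designs stopping rules for a given Bayesian optimization method (Makarova et al., 2022; Wilson, 2024; Wang et al., 2026). The second studies regret and commitment time jointly, for finitely many independent arms (Degenne et al., 2019; Zhang and Ying, 2023). The third, and closest, seeks guarantees for each instance. For linear bandits without a norm constraint, experimental design gives nearly instance-optimal sample complexity (Soare et al., 2014; Fiez et al., 2019). Camilleri et al. (2021) extend the upper bounds to an RKHS through regularized designs. Shekhar and Javidi (2022) prove instance-dependent regret bounds for Matérn kernels. For certified Lipschitz optimization, instance-wise bounds match up to logarithms once the function has any fixed slack in its Lipschitz constant (Bachoc et al., 2021; see also Zhao, 2026). It is also known that finding an answer can cost more than verifying it (Chen et al., 2017; Simchowitz et al., 2017). To our knowledge, no earlier result determines when instance-optimal stopping is possible for general kernels.

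We compare a learner that is correct on the unit ball with competitors that are correct on the ball of radius $b$. This is resource augmentation in the sense of Sleator and Tarjan (1985). The Lipschitz case suggests that any $b>1$ should be enough. Our main contribution is to show that the right condition is $b>\sqrt2$. The factor lost in regret and stopping time is as follows.

| Slack | Upper bound, every Hölder kernel | Lower bound, one Lipschitz kernel |
|---|---|---|
| $1\le b<\sqrt2$ | $\tilde O(\gamma_T)$ | $\tilde\Omega(\gamma_T)$ |
| $b=\sqrt2$ | $\tilde O(\gamma_T)$ | $\tilde\Omega(\gamma_T^{1/3})$ |
| $b>\sqrt2$ | $O(\log^4T)$ | |

Section 2 sets up the problem and Section 3 describes the algorithm. Section 4 states the main results, Section 5 compares them with Ada-BKB, and Section 6 concludes. All proofs are in the appendices.

## 2 PROBLEM SETUP

Let $X$ be a compact metric space and $k$ a continuous kernel with $k(x,x)\le1$. Let $\mathcal H$ be its RKHS, and write
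$$\phi(x)=k(x,\cdot),\qquad d_k(x,x')=\|\phi(x)-\phi(x')\|,\qquad \mathcal B_b=\{f\in\mathcal H:\|f\|\le b\}.$$
The gap of $x$ is $\Delta_f(x)=\max_Xf-f(x)$. We write $\Delta$ when $f$ is clear.

An algorithm, possibly randomized, selects points $x_t$ and observes $y_t=f(x_t)+\xi_t$, with independent standard Gaussian noise. At a stopping time $\tau\in\{1,\dots,T\}$ it commits to a point $\hat x$ and observes nothing more. Its regret is
$$R_T=\sum_{t\le\tau}\Delta(x_t)+(T-\tau)\Delta(\hat x).$$

**Definition 1.** An algorithm is *$(R,b)$-admissible* if $\mathbb E_fR_T\le R$ for all $f\in\mathcal B_b$. Let $\tau^*_{R,b}(f)$ be the infimum of $\mathbb E_f\tau$ over such algorithms, with $\inf\emptyset=\infty$. An algorithm is *$\Lambda$-competitive with slack $b$* if
$$\mathbb E_fR_T\le\Lambda R\quad\text{and}\quad\mathbb E_f\tau\le\Lambda\,\tau^*_{R,b}(f)\qquad\text{for all }f\in\mathcal B_1.$$

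The infimum is taken separately for each $f$. Since $\tau^*_{R,b}$ is nondecreasing in $b$, being competitive gets easier as $b$ grows.

Let $\gamma_T$ be the larger of $1$ and $\max\frac12\log\det(I+K)$, where $K$ ranges over kernel matrices of $T$ points. We set $\varepsilon=R/T$ and assume throughout that
$$21\sqrt{T\gamma_T}\le R\le T.\tag{1}$$
In particular $T\ge R\ge441$. The lower limit loses little, because the minimax regret is $\Omega(\sqrt{T\gamma_T/\log T})$ for every non-constant continuous kernel on a compact subset of $\mathbb R^p$ (Ma and Scarlett, 2026).

Fix a finite set $G\subset X$ and a measurable map $\pi:X\to G$ with $d_k(x,\pi x)\le1/T$. Let $L=\log(T|G|)$. The next assumption is used only to choose $G$ with $L=O(\log T)$.

**Assumption 1.** $X=[0,1]^p$ and $d_k(x,x')\le C_k\|x-x'\|^\alpha$ for some $C_k>0$ and $\alpha\in(0,1]$.

The symbols $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide powers of $\log T$.

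## 3 ALGORITHM

The algorithm guesses the stopping time $N$ of a competitor by doubling. For each guess, it looks for a point that such a competitor could have certified, and then certifies that point itself. We first recall some tools from experimental design.

**Designs.** A design is a function $n:G\to[0,\infty)$, with mass $|n|=\sum_xn(x)$. Define
$$A_n=I+\sum_xn(x)\,\phi(x)\otimes\phi(x),\qquad f_n=f-A_n^{-1}f,\qquad\sigma_n(v)^2=\langle v,A_n^{-1}v\rangle.$$
Thus $f_n$ is the posterior mean computed from noiseless data. We abbreviate $\sigma_n(x)=\sigma_n(\phi(x))$ and $\sigma_n(z,x)=\sigma_n(\phi(z)-\phi(x))$. The *greedy design* of $t$ points in $S\subset G$ starts from $0$ and adds, $t$ times, a unit mass at a maximizer of $\sigma_n$ over $S$.

**Estimation.** The routine $\mathrm{Est}(n,\theta)$ samples from the design $n$. It returns values $\hat f(x)$ and antisymmetric differences $\hat D(z,x)$. With high probability, for all $z,x\in G$,
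$$|\hat f(x)-f_n(x)|\le\theta\sigma_n(x),\qquad|\hat D(z,x)-f_n(z)+f_n(x)|\le\theta\sigma_n(z,x).\tag2$$
It is a version of the robust inverse propensity estimator of Camilleri et al. (2021), and is specified in Proposition 2.

### 3.1 Localize-and-Verify

For $b>\sqrt2$, set
$$\eta=\tfrac18\min\{1,\sqrt{b^2-1}-1\},\qquad\rho=1+8\eta,\qquad J=1+\lceil\eta^{-2}\log(4T^2)\rceil.$$
Then $1<\rho\le2$ and $1+\rho^2\le b^2$. We use two tolerances, $e_1=150\varepsilon$ and $e_2=10^4\varepsilon/\eta^2$.

**Elimination step.** Let $S_0=G$ and $\delta_s=R/2^s$. Stage $s\ge1$ has guess $N=2^s$. It calls $\mathrm{Est}(n,1)$ for the greedy design $n$ of $N$ points in $S_{s-1}$, and sets
$$S_s=\Big\{x\in S_{s-1}:\hat f(x)\ge\max_{S_{s-1}}\hat f-\tfrac23\delta_s\Big\}.$$
Eliminated points may still be evaluated, at a price. Let $w(x)=\delta_i$, where $i\le s$ is the largest index with $x\in S_i$. The affordable designs form the compact convex set
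$$\mathcal M=\Big\{m:\sum_xm(x)w(x)\le4800R\Big\}.$$

**Localization steps.** For designs $n$ and $m$, let
$$\Gamma_n(z,x;m)=\rho\,\sigma_{n+m}(z,x)-\sqrt{\sigma_n(z,x)^2-\sigma_{n+m}(z,x)^2}.$$
The first term is the margin over $x$ that $z$ needs once $m$ has been added. The second bounds how far adding $m$ can move the estimated margin. Given $\hat D$ from $\mathrm{Est}(n,\eta)$, we call $z$ a *candidate* if some $m_z\in\mathcal M$ satisfies
$$\hat D(z,x)\ge\Gamma_n(z,x;m_z)-\eta\sigma_n(z,x)-e_1\qquad\text{for all }x\in G.\tag3$$
Each candidate may need its own design, and trying them all is too expensive. We instead reduce the spread of the whole candidate set $C$,
$$W(n,C)=\max_\mu\sum_{z,z'\in C}\mu(z)\mu(z')\,\sigma_n(z,z')^2,$$
where $\mu$ ranges over probability distributions on $C$.

**Verification steps.** Once a candidate $z$ is chosen, a point $x$ is *cleared* when
$$\hat D(z,x)\ge(1+\eta)\sigma_n(z,x)-e_2.\tag4$$
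The algorithm stops when all points have been cleared.

> **Algorithm 1: Localize-and-Verify**
>
> For $s=1,\dots,\lfloor\log_2T\rfloor$:
>
> 1. Run the elimination step and form $\mathcal M$.
> 2. Set $n=0$ and $C=G$. Repeat $J$ times:
>    - Call $\mathrm{Est}(n,\eta)$ and keep in $C$ only the candidates. If $C$ is empty, go to the next stage.
>    - Add to $n$ a minimizer over $m\in\mathcal M$ of $W(n+m,C)$.
> 3. Pick any $z\in C$. Set $n=0$ and $U=G$. Repeat $J$ times:
>    - Call $\mathrm{Est}(n,\eta)$ and remove the cleared points from $U$. If $U$ is empty, **stop and commit to $z$**.
>    - Add to $n$ any $m\in\mathcal M$ with $\sigma_{n+m}(z,x)^2\le(1-\eta^2)\sigma_n(z,x)^2$ for all $x\in U$. If there is none, go to the next stage.
>
> The run ends with $\tau=T$ as soon as $T$ evaluations have been made.

**A variant without slack (Algorithm 2).** Replace steps 2 and 3 as follows. Let $u_s=1/(64\sqrt{2^s\log T})$. Call $\mathrm{Est}(n,1)$ for the greedy design of $\lceil12\gamma_T/u_s^2\rceil$ points in $S_{s-1}$, and denote its output by $\hat f_s$. Let
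$$\mathcal V_s=\{f'\in\mathcal B_1:|f'-\hat f_i|\le u_i\text{ on }S_{i-1}\text{ for all }1\le i\le s\}.$$
If some distribution $\nu$ on $G$ satisfies $\max_Gf'-\mathbb E_\nu f'\le12\varepsilon$ for all $f'\in\mathcal V_s$, stop and commit to $\hat x\sim\nu$.

## 4 MAIN RESULTS

Theorem 1 shows that a polynomial loss is unavoidable for $b\le\sqrt2$. Theorem 2 shows that the loss becomes polylogarithmic above $\sqrt2$. Theorem 3 shows that the lower bound for $b<\sqrt2$ is tight.

### 4.1 Lower Bounds

**Theorem 1 (Up to the threshold).**

(a) There is a kernel on $[0,1]$ with $d_k(x,x')\le|x-x'|$, and an infinite sequence of horizons along which $\gamma_T=\tilde\Theta(T^{1/6})$, with the following property. For each $b\in[1,\sqrt2]$ there are budgets $R$ satisfying (1) for which every $\Lambda$-competitive algorithm with slack $b$ has
$$\Lambda=\tilde\Omega(\gamma_T)\ \text{ if }b<\sqrt2,\qquad\Lambda=\tilde\Omega(\gamma_T^{1/3})\ \text{ if }b=\sqrt2.$$

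(b) Let $T$ be a large perfect square and $R=T^{7/8}$. Consider the Gaussian kernel $e^{-(x-x')^2/\ell^2}$ on $[0,1]$ with $\ell=1/(2\sqrt T)$. Every $\Lambda$-competitive algorithm with slack $b\le\sqrt2$ has $\Lambda=\tilde\Omega(T^{1/8})$.

In both parts $L=O(\log T)$. Part (b) shows that the obstruction also occurs for a standard kernel with a short lengthscale.

### 4.2 Upper Bounds

**Theorem 2 (Above the threshold).** Let $b>\sqrt2$. For every kernel as in Section 2 and every $R$ satisfying (1), Algorithm 1 is $\Lambda$-competitive with slack $b$, where
$$\Lambda=C_0\,\min\{1,b-\sqrt2\}^{-6}L^4$$
and $C_0$ is an absolute constant.

**Theorem 3 (No slack).** For every kernel as in Section 2 and every $R$ satisfying (1), Algorithm 2 is $C_0\gamma_TL^3$-competitive with slack $1$, and hence with any slack $b\ge1$.

**Corollary 1.** Fix $b\ge1$. A polylogarithmic $\Lambda$ is attainable for all kernels satisfying Assumption 1 and all budgets satisfying (1) if and only if $b>\sqrt2$.

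With $R=\tilde O(\sqrt{T\gamma_T})$, Algorithm 1 has nearly minimax regret. Its ratio $\Lambda$ does not involve $\gamma_T$, which grows polynomially for Matérn kernels. When $\gamma_T$ is polylogarithmic, Theorem 3 gives a polylogarithmic ratio with no slack.

**Discussion on the constant.** Suppose a competitor knows where to look and finds a peak that uses one unit of norm. The rest of the function has norm at most $\sqrt{b^2-1}$, as in the hypercircle bound of Golomb and Weinberger (1959). If $b\le\sqrt2$, no higher peak can exist elsewhere, so the competitor stops while the learner is still searching.

Theorem 2 says that no other kernel or domain pushes the threshold higher. When $b>\sqrt2$, the designs of any two candidates leave fractions of the variance of their comparison that sum to less than one, unless that variance is already negligible. In a Hilbert space, the mean squared distance between two independent points is at most twice their mean squared distance from any fixed point. Together these facts give one affordable design that shrinks the spread of all candidates. The first fact is an analogue of the intersection of certificates in decision tree complexity (see Buhrman and de Wolf, 2002). The second is the inequality behind Jung's theorem.

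## 5 COMPARISON WITH ADA-BKB

We now place Ada-BKB relative to the benchmark. We run it with the parameters of Rando et al. (2022, Theorem 1), norm bound $F=1$ and confidence parameter $1/T$.

**Theorem 4 (Gaussian kernel).** Let $k(x,x')=e^{-\|x-x'\|^2/\ell^2}$ on $[0,1]^p$, with $\ell$ fixed. Let $\|f\|<1$, and suppose $f$ has a unique maximizer, which is interior and has negative definite Hessian. Let $R=\sqrt T(\log T)^a$, where $a$ is any sufficiently large constant.

(a) For every fixed $b\ge1$, $\tau^*_{R,b}(f)=\tilde\Theta(\sqrt T)$.

(b) Equip Ada-BKB with any stopping rule and any choice of $\hat x$. If the resulting algorithm is $(R,1)$-admissible, then $\mathbb E_f\tau=\tilde\Omega(T)$.

On such a function, Algorithms 1 and 2 stop after $\tilde O(\sqrt T)$ evaluations in expectation, with regret $\tilde O(\sqrt T)$. Ada-BKB cannot match this, because it avoids the clearly suboptimal points that best locate the maximizer. The same mechanism is known for quadratic objectives (Shamir, 2013) and linear bandits (Lattimore and Szepesvári, 2017).

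## 6 CONCLUSION

One algorithm can stop nearly as early as every competitor, on every function and for every Hölder kernel, exactly when the competitors must be correct on a ball more than $\sqrt2$ times larger. Below this threshold the worst-case loss is $\tilde\Theta(\gamma_T)$. Two questions remain open. At $b=\sqrt2$ we only locate the loss between $\gamma_T^{1/3}$ and $\gamma_T$, up to logarithms. Also, our results count evaluations, and the algorithms solve design problems over a fine net. It would be useful to obtain the same guarantees on a sketched partition tree.

## A AUXILIARY RESULTS

Throughout, $f\in\mathcal B_1$ and $x^\circ$ maximizes $f$ on $G$, so that $\Delta(x^\circ)\le1/T$. The formula
$$\sigma_n(v)^2=\sup_{g\in\mathcal H}\Big\{2\langle g,v\rangle-\|g\|^2-\sum_xn(x)g(x)^2\Big\}$$
shows that $\sigma_n(v)^2$ is convex and nonincreasing in $n$. Since $0\preceq A_n^{-1}\preceq I$, the Cauchy–Schwarz inequality gives
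$$|\langle v,f-f_n\rangle|=|\langle v,A_n^{-1}f\rangle|\le\sigma_n(v).\tag5$$

The first two propositions are standard. We include proofs to fix the constants.

**Proposition 1 (Greedy designs).** For $t\le T$, the greedy design $n$ of $t$ points in $S$ satisfies $\max_S\sigma_n^2\le3\gamma_T/t$.

*Proof.* Let $v_i\le1$ be the variance of the $i$-th point when it is chosen. The determinant identity of Srinivas et al. (2010) gives $\sum_i\log(1+v_i)\le2\gamma_T$. Hence $\sum_iv_i\le2\gamma_T/\log2\le3\gamma_T$. Each $v_i$ is at least $\max_S\sigma_n^2$. ∎

**Proposition 2 (Estimation).** For $\theta\in(0,1]$, there is a routine $\mathrm{Est}(n,\theta)$ satisfying (2) with probability at least $1-T^{-3}$. It makes between $8|n|$ and $O(L(1+\theta^{-2}|n|))$ evaluations. Its expected regret is $O(L(1+\theta^{-2}\sum_xn(x)\Delta(x)))$. The noise only needs to be independent and centered, with variance at most $1$.

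*Proof.* If $n=0$ then $f_n=0$, and we return zeros. Otherwise a block draws $q=\lceil8|n|/\theta^2\rceil$ independent points from $n/|n|$, evaluates them, and forms
$$Z_v=\frac{|n|}q\sum_{i\le q}(A_n^{-1}v)(x_i)\,y_i.$$
Then $\mathbb EZ_v=\langle A_n^{-1}v,(A_n-I)f\rangle=\langle v,f_n\rangle$. Since $\mathbb E[y_i^2\mid x_i]\le2$,
$$\operatorname{Var}Z_v\le\frac{2|n|}q\sum_xn(x)(A_n^{-1}v)(x)^2\le\frac{\theta^2}4\sigma_n(v)^2.$$
By Chebyshev's inequality, a block errs by more than $\theta\sigma_n(v)$ with probability at most $1/4$.

Return the median of $B$ blocks, where $B$ is the least odd integer above $32L$. Use the same blocks for all $v=\phi(x)$ and $v=\phi(z)-\phi(x)$, which makes $\hat D$ antisymmetric. By Hoeffding's inequality the failure probability is at most $2|G|^2e^{-B/8}\le T^{-3}$. The cost bounds follow from $q\le8|n|/\theta^2+1$ and $\Delta\le2$. ∎

We say that a call is *accurate* if (2) holds. At most $T$ calls with a nonzero design are started, so all calls are accurate with probability at least $1-T^{-2}$. Whatever follows a first inaccurate call adds at most $2/T$ to the expected regret and to the expected stopping time. We therefore bound the cost of each call assuming that the earlier calls were accurate.

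**Lemma 1 (Elimination).** If the calls are accurate, then at stage $s$, with $N=2^s$, we have $\Delta\le4R/N$ on $S_{s-1}$, and
$$\max\{\Delta(x)/2,\ R/N\}\le w(x)\le6\Delta(x)+R/N\qquad\text{for all }x\in G.\tag6$$

*Proof.* By (1), (2), (5) and Proposition 1, on $S_{s-1}$ we have
$$|\hat f-f|\le2\sqrt{3\gamma_T/N}\le\frac{2\sqrt3\,R}{21N}\le\frac{\delta_s}6.$$
If $x^\circ\in S_{s-1}$, the estimated gap of $x$ is therefore within $\delta_s/3$ of $f(x^\circ)-f(x)$. By induction $x^\circ$ is never removed.

Points of $S_i$ satisfy $\Delta\le\delta_i+1/T\le2\delta_i$, which also holds for $i=0$. Points of $S_i\setminus S_{i+1}$ satisfy $\Delta>\delta_{i+1}/3=\delta_i/6$. The claims follow from the definition of $w$. ∎

**Lemma 2 (Baseline).** For $b\ge1$ there is an algorithm with $\tau=T$ whose expected regret on $\mathcal B_b$ is $O(bL^2\sqrt{T\gamma_T})$.

*Proof.* Run only the elimination steps, on the observations $y_t/b$ and with $R=21\sqrt{T\gamma_T}$. By Proposition 2 and Lemma 1, each of the $O(L)$ stages has expected regret $O(LR)$ for $f/b$. The last stage has $N>T/2$, so it exhausts the budget. ∎

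We now extract information from a competitor that stops early. Its *occupation measure* under $f$ is $m_0(\cdot)=\mathbb E_f\sum_{t\le\tau}\mathbf 1\{x_t\in\cdot\}$. If it is $(R,1)$-admissible and $\mathbb E_f\tau\le N\le T/8$, then every fixed $w$ obeying (6) satisfies
$$\int w(\pi x)\,dm_0(x)\le6(R+N/T)+R\le8R.\tag7$$

**Lemma 3 (Common near-maximizer).** Consider an $(R,b)$-admissible algorithm with $\mathbb E_f\tau\le T/8$. Let $f',f''\in\mathcal B_b$ satisfy $\int(f'-f)^2dm_0\le1/16$ and $\int(f''-f)^2dm_0\le1/16$. Then some $y\in X$ has $\Delta_{f'}(y)\le16\varepsilon$ and $\Delta_{f''}(y)\le16\varepsilon$.

*Proof.* On the event $E'=\{\tau\le T/2,\ \Delta_{f'}(\hat x)>16\varepsilon\}$, the regret for $f'$ exceeds $8R$. Hence $\mathbb P_{f'}(E')\le1/8$. By the chain rule, the laws of the stopped transcript satisfy
$$\mathrm{KL}(\mathbb P_f\|\mathbb P_{f'})=\tfrac12\int(f'-f)^2dm_0\le\tfrac1{32}.$$
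Pinsker's inequality gives $\mathbb P_f(E')\le1/4$. The same holds for the corresponding event for $f''$. Since $\mathbb P_f(\tau\le T/2)\ge3/4$, some value of $\hat x$ is as required. ∎

**Lemma 4 (Certificates).** Let $b>\sqrt2$ and let $w$ obey (6). Suppose some $(R,b)$-admissible algorithm has $\mathbb E_f\tau\le N\le T/8$. Then there is $m^*\in\mathcal M$ such that, for every design $n$ and all $z,x\in G$,
$$f_n(z)-f_n(x)\ge\Gamma_n(z,x;m^*)-9\Delta(z)-144\varepsilon.\tag8$$

*Proof.* Let $m^*$ be $600$ times the image of $m_0$ under $\pi$. It belongs to $\mathcal M$ by (7). Let $v=\phi(z)-\phi(x)$. The claim is immediate if $v=0$, so assume otherwise. Write $Q=A_{n+m^*}^{-1}$, $\sigma=\sigma_n(v)$ and $\sigma'=\sigma_{n+m^*}(v)$. Define
$$g=-Qf-\rho\,Qv/\sigma',\qquad f'=f+g,\qquad f''=f-g/8.$$

We first check the hypotheses of Lemma 3. Since $0\preceq Q\preceq I$, we have $(I-Q)^2+Q\preceq I$. Hence, for every unit vector $u$,
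$$\langle u,f'\rangle\le\|(I-Q)u\|+\rho\|Q^{1/2}u\|\le\sqrt{1+\rho^2}\le b.$$
So $f'\in\mathcal B_b$. Next, $\|A_{n+m^*}^{1/2}g\|\le\|Q^{1/2}f\|+\rho\le3$. This gives $\|g\|\le3$ and $\sum_xm^*(x)g(x)^2\le9$. In particular $\|f''\|\le11/8<b$. As $|g(x)-g(\pi x)|\le3/T$,
$$\int g^2dm_0\le\frac{18}{600}+\frac{18N}{T^2}\le\frac1{16}.$$

Let $y$ be given by Lemma 3. Because $f'+8f''=9f$,
$$\Delta_{f'}(z)\le\Delta_{f'}(z)+8\Delta_{f''}(z)\le9f(y)+144\varepsilon-9f(z)\le9\Delta(z)+144\varepsilon.$$
Therefore
$$\langle v,f_{n+m^*}\rangle-\rho\sigma'=f'(z)-f'(x)\ge-9\Delta(z)-144\varepsilon.$$

Finally, $f_{n+m^*}-f_n=(A_n^{-1}-Q)f$ and $0\preceq A_n^{-1}-Q\preceq I$. The Cauchy–Schwarz inequality gives $\langle v,f_{n+m^*}-f_n\rangle\le\sqrt{\sigma^2-\sigma'^2}$. This proves (8). ∎

The next lemma is the core of the upper bound.

**Lemma 5 (Contraction).** Let $C$ be a nonempty set of candidates at the design $n$. Then
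$$\min_{m\in\mathcal M}W(n+m,C)\le(1-\eta^2)W(n,C)+2e_1^2/\eta^2.$$

*Proof.* We first show that all $y,z\in C$ satisfy
$$\sigma_{n+m_y}(y,z)^2+\sigma_{n+m_z}(y,z)^2\le(1-\eta^2)\sigma_n(y,z)^2+2e_1^2/\eta^2.\tag9$$
Write $\sigma=\sigma_n(y,z)$. If $\sigma\le e_1/\eta$, then (9) follows from monotonicity.

Otherwise let $a=\sigma_{n+m_y}(y,z)/\sigma$ and $a'=\sigma_{n+m_z}(y,z)/\sigma$. Add condition (3) for the pairs $(y,z)$ and $(z,y)$. The terms in $\hat D$ cancel, and dividing by $\sigma$ gives
$$\rho(a+a')-\sqrt{1-a^2}-\sqrt{1-a'^2}\le4\eta.$$
Suppose $a^2+a'^2>1-\eta^2$. Then $\sqrt{1-a^2}\le a'+\eta$, $\sqrt{1-a'^2}\le a+\eta$ and $a+a'>3/4$. The left side is thus at least $8\eta(a+a')-2\eta>4\eta$, a contradiction. This proves (9).

Now fix a distribution $\mu$ on $C$, and let $y,z$ be independent with law $\mu$. For any design $n'$, put
$$V(n',\mu)=\mathbb E\,\sigma_{n'}(y,z)^2=2\min_{u\in\mathcal H}\mathbb E\,\sigma_{n'}(\phi(z)-u)^2.$$
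The second equality is the variance identity in a Hilbert space. It shows that $V$ is concave in $\mu$, and that $V(n',\mu)\le2\,\mathbb E_z\sigma_{n'}(y_0,z)^2$ for each fixed $y_0$.

Let $\bar m=\mathbb E\,m_y\in\mathcal M$. Convexity in the design gives
$$V(n+\bar m,\mu)\le\mathbb E_yV(n+m_y,\mu)\le2\,\mathbb E_{y,z}\,\sigma_{n+m_y}(y,z)^2.$$
By symmetry, the last expression is the mean of the left side of (9). It is therefore at most $(1-\eta^2)W(n,C)+2e_1^2/\eta^2$.

This bounds $\max_\mu\min_{m\in\mathcal M}V(n+m,\mu)$. The function is continuous, convex in $m$ and concave in $\mu$, and both sets are compact and convex. The minimax theorem completes the proof. ∎

Without slack we cannot move away from $f$ in two opposite directions. We use a randomized answer instead.

**Lemma 6 (Randomized certificates).** Let $w$ obey (6). Suppose some $(R,1)$-admissible algorithm has $\mathbb E_f\tau\le N\le T/8$. Then there is a distribution $\nu$ on $G$ such that $\mathbb E_\nu\Delta_{f'}\le12\varepsilon$ for every $f'\in\mathcal B_1$ with $(f'-f)^2\le w/(1024R\log T)$ on $G$.

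*Proof.* Let $E$ be the event that $\tau\le T/2$ and $\sum_{t\le\tau}w(\pi x_t)\le32R$. By (7) and Markov's inequality, $\mathbb P_f(E)\ge1/2$. Let $\nu$ be the law of $\pi\hat x$ under $\mathbb P_f$, conditioned on $E$.

Fix $f'$ and put $g=f'-f$. On $E$, using $T\ge441$,
$$\sum_{t\le\tau}g(x_t)^2\le\frac1{16\log T}+\frac4T\le\frac1{8\log T}.$$
Under $\mathbb P_f$, the log-likelihood ratio is
$$Z=\log\frac{d\mathbb P_f}{d\mathbb P_{f'}}=\sum_{t\le\tau}\Big(\tfrac12g(x_t)^2-g(x_t)\xi_t\Big).$$
On $E\cap\{Z>1\}$ we have $-\sum_{t\le\tau}g(x_t)\xi_t>1/2$. The Gaussian exponential martingale with parameter $4\log T$ shows that this event has $\mathbb P_f$-probability at most $1/T$. Hence
$$\mathbb E_f[\Delta_{f'}(\hat x)\mathbf 1_E]\le e\,\mathbb E_{f'}[\Delta_{f'}(\hat x)\mathbf 1_E]+2/T\le2e\varepsilon+2/T.$$
The last step uses admissibility and $T-\tau\ge T/2$ on $E$. Conditioning on $E$ and applying $\pi$ gives $\mathbb E_\nu\Delta_{f'}\le4e\varepsilon+5/T\le12\varepsilon$. ∎

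The last lemma is the usual needle-in-a-haystack bound.

**Lemma 7 (Search).** Let $g_1,\dots,g_M\in\mathcal B_1$ satisfy $\max_Xg_j=h>0$ and $\sum_jg_j^2\le2h^2$ on $X$. Assume $M\ge64$ and $M/h^2\le T$. If an algorithm has expected regret at most $hT/32$ on every $g_j$, then $\max_j\mathbb E_{g_j}\tau\ge M/(16h^2)$.

*Proof.* Let $t_0=M/(8h^2)\le T/2$ and $E_j=\{\tau\le t_0,\ g_j(\hat x)\ge h/2\}$. At most $8$ of these events hold at once. Under the zero function, their average probability is therefore at most $1/8$.

For the transcript stopped at $\min\{\tau,\lfloor t_0\rfloor\}$, the average of $\mathrm{KL}(\mathbb P_0\|\mathbb P_{g_j})$ is at most $t_0h^2/M=1/8$. By the inequalities of Pinsker and Jensen, the average of $\mathbb P_{g_j}(E_j)$ is at most $3/8$.

On $\{\tau\le t_0\}\setminus E_j$ the regret for $g_j$ is at least $hT/4$, so this event has $\mathbb P_{g_j}$-probability at most $1/8$. The average of $\mathbb P_{g_j}(\tau>t_0)$ is thus at least $1/2$. ∎

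## B PROOFS OF MAIN RESULTS

### B.1 Proof of Theorem 1

**The competitors.** Both parts use functions $g_1,\dots,g_M$ as in Lemma 7, with maximizers $c_j$. We choose a tolerance $u$ and finite sets $P_j\ni c_j$ such that
$$f'\in\mathcal B_b,\quad|f'-g_j|\le2u\text{ on }P_j\quad\Longrightarrow\quad\Delta_{f'}(c_j)\le\varepsilon/4.\tag{10}$$
Competitor $j$ evaluates each point of $P_j$ exactly $\lceil8u^{-2}\log T\rceil$ times. Let $N_0$ bound the total. If all empirical means are within $u$ of $g_j$, it commits to $c_j$. Otherwise it runs the baseline of Lemma 2 for the remaining rounds.

With probability at least $1-2T^{-3}$, all means are within $u$ of their expectations. Since $b\le\sqrt2$, the expected regret on $\mathcal B_b$ is at most
$$3N_0+R/4+O(L^2\sqrt{T\gamma_T})+1.$$
In each case below, $N_0$ and $L^2\sqrt{T\gamma_T}$ are $o(R)$. For large $T$, condition (1) then holds, the competitor is admissible, and $\tau^*_{R,b}(g_j)\le N_0+1$. By Lemma 7, every $\Lambda$-competitive algorithm has
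$$\Lambda\ge\min\Big\{\frac h{32\varepsilon},\ \frac M{16h^2(N_0+1)}\Big\}.\tag{11}$$

**Part (a).** Let $M_1=2$ and $M_{i+1}=2^{M_i}$. Divide $[2^{-i},2^{1-i}]$ into $M_i$ equal intervals. On each, place a tent function with slopes $\pm1$ and height $h_i=2^{-i-1}/M_i$. We call these tents block $i$. Define
$$k(x,x')=\sum_\psi\psi(x)\psi(x'),$$
where the sum is over all tents. The tents form an orthonormal basis of $\mathcal H$. If $x$ and $x'$ lie under different tents $\psi$ and $\psi'$, then $d_k(x,x')\le\psi(x)+\psi'(x')\le|x-x'|$. The same bound is immediate under one tent, and at $0$.

Fix a large $i$, and set $M=M_i$, $h=h_i$ and $T=M^6$. Then $h=\tilde\Theta(1/M)$. Earlier blocks contain $O(\log M)$ tents, and later tents have height at most $2^{-M}$.

Any kernel matrix of $T$ points is thus the sum of a positive semidefinite matrix of rank at most $2M$ and one of trace at most $1$. So $\gamma_T=O(M\log T)$. Spreading the points evenly over the peaks of block $i$ gives $\gamma_T\ge M$. Hence $\gamma_T=\tilde\Theta(T^{1/6})$.

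Let $g_1,\dots,g_M$ be the tents of block $i$. They satisfy the hypotheses of Lemma 7. Let $P_j$ consist of $c_j$ and the peaks of all earlier blocks. Take $u=\theta h$, with $\theta\le1/4$ chosen below. Then $N_0=\tilde O(\theta^{-2}h^{-2})$.

Let $f'$ satisfy the premise of (10). Its coefficient on $g_j$ is some $a\ge1-2\theta$. On earlier blocks, $f'\le2\theta h\le ah$. Every other tent has height at most $h$ and coefficient at most $\sqrt{b^2-a^2}$. Therefore
$$\Delta_{f'}(c_j)\le h\max\{0,\sqrt{b^2-a^2}-a\}.$$

- If $b<\sqrt2$, take $\theta=(1-b/\sqrt2)/2$ and $\varepsilon=h/M$. Then $a\ge b/\sqrt2$, and the gap is zero.
- If $b=\sqrt2$, take $\theta=M^{-1/3}/16$ and $\varepsilon=hM^{-1/3}$. Since $\sqrt{2-a^2}\le2-a$, the gap is at most $4\theta h=\varepsilon/4$.

So (10) holds in both cases. Moreover $R=\tilde\Omega(M^4)$, while $N_0=\tilde O(M^{8/3})$ and $\sqrt{T\gamma_T}=\tilde O(M^{7/2})$. Now (11) gives $\Lambda=\tilde\Omega(M)$ in the first case and $\Lambda=\tilde\Omega(M^{1/3})$ in the second.

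**Part (b).** It suffices to treat $b=\sqrt2$. Let $M=\sqrt T$, $c_j=j/M$, $g_j=k(c_j,\cdot)$ and $h=1$. Then $\varepsilon=M^{-1/4}$, and
$$\sum_jg_j(x)^2\le\sum_{j\in\mathbb Z}e^{-8(Mx-j)^2}\le1+\sqrt{\pi/8}\le2.$$

For a Gaussian kernel with fixed lengthscale on $[0,1]^p$, one has $\gamma_T=O(\log^{p+1}T)$ (Srinivas et al., 2010, Theorem 5). Split $[0,1]$ into $2M$ intervals of length $\ell$ and rescale each. Fischer's determinant inequality then gives $\gamma_T=\tilde O(M)$.

Let $u=\varepsilon/24$. Let $P_j\ni c_j$ be a $u$-net, for $d_k$, of the interval $U_j=\{g_j\ge u\}$. Since $d_k(x,x')\le\sqrt2|x-x'|/\ell$, we can take $|P_j|=\tilde O(1/u)$. Thus $N_0=\tilde O(M^{3/4})$.

Let $f'$ satisfy the premise of (10). Then $f'(c_j)\ge1-2u$, and $f'\le1+4u$ on $U_j$. Also
$$\|f'-g_j\|^2=\|f'\|^2-2f'(c_j)+1\le1+4u,$$
so $f'\le u+\sqrt{1+4u}\le1+3u$ outside $U_j$. The gap of $c_j$ is at most $6u=\varepsilon/4$, which proves (10).

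Finally, $R=M^{7/4}$ and $\sqrt{T\gamma_T}=\tilde O(M^{3/2})$. So (11) gives $\Lambda=\tilde\Omega(M^{1/4})=\tilde\Omega(T^{1/8})$. ∎

### B.2 Proof of Theorem 2

**Regret.** By (6), a design $m\in\mathcal M$ has $|m|=O(N)$ and $\sum_xm(x)\Delta(x)=O(R)$. Steps 2 and 3 make at most $2J$ calls, each on a sum of at most $J$ such designs. Since $J=O(\eta^{-2}L)$, Proposition 2 and Lemma 1 show that a stage uses $O(\eta^{-6}L^3N)$ evaluations and has expected regret $O(\eta^{-6}L^3R)$.

If $x$ is cleared, then (2), (4) and (5) give $f(z)-f(x)\ge-e_2$. A committed point therefore has gap at most $e_2+1/T$, and adds $O(R/\eta^2)$ to the regret. There are $O(L)$ stages, so $\mathbb E_fR_T=O(\eta^{-6}L^4R)$.

**Stopping time.** Write $\tau^*=\tau^*_{R,b}(f)\ge1$. If $\tau^*>T/32$, the claim follows from $\tau\le T$. Otherwise consider the stage with $2\tau^*\le N<4\tau^*$. Here $N\le T/8$, and some admissible algorithm has $\mathbb E_f\tau\le N$. Let $m^*$ be given by Lemma 4. We show that, if the calls are accurate, the algorithm does not get past this stage.

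*Localization.* By (2), (8) and $9\Delta(x^\circ)\le\varepsilon$, the point $x^\circ$ satisfies (3) with the design $m^*$ in every round. So it stays in $C$.

Let $n_j$ and $C_j$ be the values after round $j$, and let $W_j=W(n_j,C_j)$. We have $W_0\le4$. Lemma 5 and $C_j\subset C_{j-1}$ give
$$W_j\le(1-\eta^2)W_{j-1}+2e_1^2/\eta^2.$$
Consequently $W_{J-1}\le T^{-2}+2e_1^2/\eta^4\le3e_1^2/\eta^4$.

Let $z\in C_J$ and $\sigma=\sigma_{n_{J-1}}(z,x^\circ)$. Taking $\mu$ uniform on $\{z,x^\circ\}$ shows that $\sigma\le\sqrt6\,e_1/\eta^2$. The point $z$ satisfied (3) in round $J$, and $\Gamma_{n_{J-1}}(z,x^\circ;m_z)\ge-\sigma$. With (2) and (5), this yields
$$\Delta(z)\le(2+2\eta)\sigma+e_1+1/T\le6e_1/\eta^2=900\varepsilon/\eta^2.$$
In particular $9\Delta(z)+144\varepsilon\le e_2$.

*Verification.* Consider a round with design $n$, a point $x\in U$, and $\sigma=\sigma_n(z,x)$. Suppose $\sigma_{n+m^*}(z,x)^2>(1-\eta^2)\sigma^2$. Then
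$$\Gamma_n(z,x;m^*)\ge\big((1+8\eta)(1-\eta)-\eta\big)\sigma\ge(1+5\eta)\sigma.$$
By (2) and (8), $\hat D(z,x)\ge(1+4\eta)\sigma-e_2$, so $x$ is cleared. Hence $m^*$ meets the requirement of step 3 for all points that remain, and a suitable design always exists.

At the start of round $J$, any remaining $x$ has $\sigma^2\le4(1-\eta^2)^{J-1}\le T^{-2}$. By (2) and (5),
$$\hat D(z,x)-(1+\eta)\sigma\ge-\Delta(z)-3/T\ge-e_2.$$
So $x$ is cleared, and the algorithm commits.

The stage lengths are bounded by a geometric sequence, so $\mathbb E_f\tau=O(\eta^{-6}L^3\tau^*)$. Finally, $\sqrt{b^2-1}-1\ge b-\sqrt2$, so $8\eta\ge\min\{1,b-\sqrt2\}$. ∎

### B.3 Proof of Theorem 3

The extra design at stage $s$ has mass $O(\gamma_TN\log T)$ and is supported on $S_{s-1}$. By Proposition 2 and Lemma 1, a stage uses $O(\gamma_TL^2N)$ evaluations and has expected regret $O(\gamma_TL^2R)$.

A call that finishes within the budget has a design of at most $T$ points. If it is accurate, then Proposition 1 and (5) give $|\hat f_s-f|\le u_s$ on $S_{s-1}$. Hence $f\in\mathcal V_s$, and a committed point has expected gap at most $12\varepsilon+1/T$. It follows that $\mathbb E_fR_T=O(\gamma_TL^3R)$.

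Let $\tau^*=\tau^*_{R,1}(f)$. As before we may assume $\tau^*\le T/32$, and consider the stage $s$ with $2\tau^*\le N<4\tau^*$. Let $f'\in\mathcal V_s$, and let $x\in G$ have $w(x)=\delta_i$. The point $x$ was estimated at stage $\min\{i+1,s\}\ge i$. Therefore
$$(f'(x)-f(x))^2\le4u_i^2=\frac{w(x)}{1024R\log T}.$$
By Lemma 6, the distribution required by Algorithm 2 exists, and the algorithm commits. Summing the stage lengths gives $\mathbb E_f\tau=O(\gamma_TL^2\tau^*)$. ∎

### B.4 Proof of Theorem 4

Let $x^*$ be the maximizer. There are $c_1,c_2>0$ with
$$c_1\|x-x^*\|^2\le\Delta(x)\le c_2\|x-x^*\|^2\qquad\text{on }X.$$
Here $\gamma_T=\tilde O(1)$, and we take $T$ large.

**A bound for all algorithms.** Consider an $(R,1)$-admissible algorithm. We may assume $\mathbb E_f\tau\le T/8$, since otherwise both lower bounds hold. Let
$$g(x)=2(c_2+33)\sqrt\varepsilon\,(x-x^*)_1\,k(x,x^*).$$
This is a multiple of a partial derivative of $\phi$ at $x^*$. So $g\in\mathcal H$ with $\|g\|=O(\sqrt\varepsilon)$, and $f\pm g\in\mathcal B_1$.

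Moving from $x^*$ by $\sqrt\varepsilon$ along the first axis shows that $\max(f+g)\ge f(x^*)+33\varepsilon$. Also $\max(f-g)\ge f(x^*)$. The two functions sum to $2f$, so no point is $16\varepsilon$-optimal for both. By Lemma 3, $\int g^2dm_0>1/16$. Since $g^2=O(\varepsilon\Delta)$, we obtain
$$\mathbb E_f\sum_{t\le\tau}\Delta(x_t)=\Omega(1/\varepsilon)=\tilde\Omega(\sqrt T).\tag{12}$$
As $\Delta\le2$, the lower bound in (a) follows.

**Upper bound in (a).** Add $x^*$ to $G$, and let $n$ be the greedy design of $t\le T$ points in $G$. Consider any $g\in\mathcal H$ with $\langle g,A_ng\rangle\le1$. Then $\|g\|\le1$, and $|g|\le\sqrt{3\gamma_T/t}+1/T$ on $X$ by Proposition 1.

Differentiating the kernel shows that the directional derivatives of $g$ of order $r$ are at most $\ell^{-r}\sqrt{(2r)!/r!}$ in absolute value. The Taylor remainder of order $r$ is thus at most $(2\sqrt p/\ell)^r/\sqrt{r!}$. Hence $g$ is within $1/T$ of a polynomial $P$ of degree at most $r=O(\log T)$.

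Markov's inequality on the cube gives $\|\partial_iP\|_\infty\le2r^2\|P\|_\infty$. Taking the supremum of $g(x^*)-g(x)$ over such $g$ yields
$$\sigma_n(x^*,x)\le\tilde O(t^{-1/2})\|x-x^*\|+2/T.$$
By the quadratic growth of $\Delta$, some $t=\tilde O(1/\varepsilon)$ ensures $4b\,\sigma_n(x^*,x)\le\Delta(x)+\varepsilon/4$ on $G$. The logarithmic factors in this choice do not depend on $a$.

The competitor calls $\mathrm{Est}(n,1)$ on the observations $y_t/b$. It commits to $x^*$ if
$$b\hat D(x^*,x)\ge2b\,\sigma_n(x^*,x)-\varepsilon/4\qquad\text{for all }x\in G,$$
and runs the baseline otherwise. Suppose the call is accurate. By (2) and (5), the test passes on $f$. Whenever it passes on some $f'\in\mathcal B_b$, we have $\Delta_{f'}(x^*)\le\varepsilon/4+b/T$.

For large $a$, both the test and the baseline have regret $o(R)$. So the competitor is admissible, and its expected stopping time on $f$ is $\tilde O(\sqrt T)$.

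**Part (b).** We use the guarantees on which Ada-BKB is built (Calandriello et al., 2019, Theorem 1; Rando et al., 2022, Propositions 1 and 2). Let $\tilde\mu_t$ and $\tilde\sigma_t$ be the sketched posterior mean and deviation, and $\sigma_t$ the exact deviation. With probability $1-O(1/T)$, the following hold at all times:

- $|f-\tilde\mu_t|\le\beta_t\tilde\sigma_t$;
- $\tilde\sigma_t\le C\sigma_t$, for a constant $C$;
- the leaf containing $x^*$ has index at least $f(x^*)$.

On this event, the pruning rule never removes that leaf. Also $\sum_t\sigma_{t-1}(x_t)^2\le3\gamma_T$, as in Proposition 1, and the definition of $\beta_t$ gives $\beta_t=\tilde O(1)$.

The evaluated centroid $x_t$ maximizes the index. At depth $h$ its index is at most $\tilde\mu_{t-1}(x_t)+\beta_t\tilde\sigma_{t-1}(x_t)+V_h$, where $V_h$ is the cell variation bound. It is evaluated only if $V_h<\beta_t\tilde\sigma_{t-1}(x_t)$ or $h=h_{\max}$, and $V_{h_{\max}}=O(T^{-1/2})$. Therefore
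$$\Delta(x_t)\le\tilde O(\sigma_{t-1}(x_t))+O(T^{-1/2}).$$
Squaring and summing gives $\mathbb E_f\sum_{t\le\tau}\Delta(x_t)^2=\tilde O(1)$, whatever the stopping rule. By (12) and the Cauchy–Schwarz inequality,
$$\mathbb E_f\tau\ge\frac{\big(\mathbb E_f\sum_{t\le\tau}\Delta(x_t)\big)^2}{\mathbb E_f\sum_{t\le\tau}\Delta(x_t)^2}=\tilde\Omega(T).\qquad∎$$
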